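# The Price of Non-Crossing in Deep Quantile Regression: One More Layer or Exponentially More Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much larger a neural network must be if its two quantile curves are not allowed to cross. With one more hidden layer the constraint is free, because the outputs can be sorted. We show that at fixed depth it can be exponentially expensive. For every depth there are heteroscedastic Gaussian models on $[0,1]^d$ in which a ReLU network of width $8d$ has arbitrarily small excess risk, while no non-crossing network of that depth and width $o(2^d)$ does appreciably better than a band that ignores the covariates. We find the optimal factor by which the ReLU crossing penalty can inflate the approximation error. The width needed to match all unconstrained networks of width $W$ is infinite with one hidden layer, of exact order $W^{d+1}$ with two, and between orders $W^{d+c}$ and $W^{d+1}$, for some $c>0$, at any larger depth. With one hidden layer, the exponential cost persists for a quadratic scale function and every continuous activation. Conformal calibration does not restore the lost adaptivity.

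*Keywords:* Approximation error; Conformal inference; Deep neural networks; Depth separation; Non-crossing quantile curves

## 1 Introduction

How to keep estimated quantile curves in order is an old problem in quantile regression. For linear models, Koenker (1984) used parallel planes and Bondell et al. (2010) imposed explicit constraints. Szendrei et al. (2024) observed that such constraints shrink the slopes towards each other. An alternative is to sort the fitted curves (Chernozhukov et al., 2010; Fakoor et al., 2023).

For deep networks, Tang et al. (2022) added a rectified linear unit (ReLU) crossing penalty to the check loss and calibrated the resulting band as in Romano et al. (2019). Shen et al. (2022) used a related penalty for the whole quantile process. The true quantiles do not cross, so the penalty causes no bias when the function class contains them. A network class only approximates them. This suggests a question that appears not to have been studied: *if a network approximates the true quantiles well, does a non-crossing network of the same depth and comparable width do so too?*

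The closest results concern depth separation. Eldan and Shamir (2016), Daniely (2017) and Safran et al. (2024) separated one hidden layer from two. A recent preprint (arXiv:2612.41251) does so without weight restrictions under bounded product distributions. Safran (2026) separated every pair of adjacent depths exponentially. These works exhibit a function that the shallower networks cannot approximate. They do not answer our question, in which the target *can* be approximated at the given depth and only the constraint stands in the way. Lower bounds for networks with sign-constrained weights (Mikulincer and Reichman, 2022) do not apply either, since we constrain only the outputs.

Our contributions are as follows.

- At every depth, we construct models in which a narrow network is almost exact, while exponentially wider non-crossing networks gain essentially nothing from the covariates. The same holds with a finite penalty, and the loss of adaptivity survives conformal calibration.
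- We show that the penalty multiplies the approximation error by at most $1+\lambda/(1-\alpha)$, and that this factor is optimal at every depth.
- We bound the width that compensates for the constraint. The bounds settle its order for one and two hidden layers, and differ by less than one power of the width at larger depths.
- For one hidden layer, we obtain the separation with a polynomial Lipschitz constant and against arbitrary activations and weights. The tool is a Bernstein-type inequality for sums of ridge functions that needs only their $L^1$ norm, which is what the check loss controls.

## 2 Non-crossing quantile regression with neural networks

### 2.1 The ReLU penalty

Fix $\alpha\in(0,1)$ and let $\tau_1=\alpha/2$ and $\tau_2=1-\alpha/2$. Let $f_\tau(x)$ be the conditional $\tau$-quantile of $Y$ given $X=x\in\mathbb R^d$. The sum of the two check losses is
$$
\ell(a,b,y)=\rho_{\tau_1}(y-a)+\rho_{\tau_2}(y-b)=\tfrac\alpha2(b-a)+(a-y)_++(y-b)_+ .
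$$
For a pair $f=(f_1,f_2)$ and $\lambda\in[0,\infty]$, the penalized excess risk is
$$
\mathcal E_\lambda(f)=\mathbb E\,\ell(f_1(X),f_2(X),Y)-\mathbb E\,\ell(f_{\tau_1}(X),f_{\tau_2}(X),Y)+\lambda\,\mathbb E\{f_1(X)-f_2(X)\}_+ .
$$
We put $\infty\cdot0=0$, so $\lambda=\infty$ imposes $f_1(X)\le f_2(X)$ almost surely. Write $f^\uparrow=(\min\{f_1,f_2\},\max\{f_1,f_2\})$. The next lemma quantifies the known fact that sorting lowers the check loss.

**Lemma 2.1.** *We have $\mathcal E_0(f)=\mathcal E_0(f^\uparrow)+(1-\alpha)\mathbb E\{f_1(X)-f_2(X)\}_+$. Hence, for $\lambda<\infty$,*
$$
\mathcal E_\infty(f^\uparrow)\le\mathcal E_0(f),\qquad \mathcal E_\lambda(f)\le\Big(1+\frac{\lambda}{1-\alpha}\Big)\mathcal E_0(f).
$$

### 2.2 ReLU feedforward networks

Let $\sigma(t)=t_+$. Let $\mathcal F_{D,W}$ be the class of ReLU networks $\mathbb R^d\to\mathbb R^2$ with $D$ hidden layers, at most $W$ units in each, and an affine output layer. For $D=0$ these are the affine maps. We bound neither the weights nor the outputs, so our lower bounds also cover classes that do. The approximation error is
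$$
A_\lambda(D,W)=\inf_{f\in\mathcal F_{D,W}}\mathcal E_\lambda(f).
$$
No estimator with values in $\mathcal F_{D,W}$ can improve on it, whatever the sample size or training algorithm.

The four units $\sigma(\pm f_1)$ and $\sigma(\pm(f_1-f_2))$ suffice to sort a pair. For $W\ge4$, Lemma 2.1 therefore gives
$$
A_\infty(D+1,W)\le A_0(D,W),\qquad A_\lambda(D,W)\le\Big(1+\frac\lambda{1-\alpha}\Big)A_0(D,W).\tag{1}
$$

**Remark 2.1.** Architectures that pass the gap $f_2-f_1$ through a positive activation have the extra layer built in. Our results concern penalties and constraints placed on an ordinary network.

## 3 Conformal prediction from a fitted pair

Given a fitted pair $f$, conformalized quantile regression reports the interval $[f_1(x)-Q,\ f_2(x)+Q]$. Here $Q$ is an empirical quantile of the scores $\max\{f_1(X_i)-Y_i,\ Y_i-f_2(X_i)\}$ on a calibration set. Marginal coverage holds for any $f$ (Romano et al., 2019). The NC-CQR method of Tang et al. (2022) takes $f$ to be the penalized empirical risk minimizer.

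The purpose of fitting quantiles is to make the length follow the local spread of $Y$. We measure success by the distance to the oracle length,
$$
\Delta(f,Q)=\mathbb E\Big|\{f_2(X)-f_1(X)+2Q\}_+-\{f_{\tau_2}(X)-f_{\tau_1}(X)\}\Big|,
$$
with $f$ and $Q$ held fixed in the expectation.

## 4 Theoretical properties

We use two conditions.

- (C1) $X$ has a Lebesgue density on $[0,1]^d$, and $\mathbb E|Y|<\infty$.
- (C2) $Y=T(X)\varepsilon$, where $T$ is Lipschitz on $[0,1]^d$ and $\varepsilon\sim N(0,1)$ is independent of $X$.

The upper bounds need only (C1), and all our examples satisfy both conditions. Under (C2) the true quantiles are $\mp z|T|$, where $z$ is the standard normal $\tau_2$-quantile.

Throughout, $d\ge2$ and $W\ge2d$. The competing networks have width $M$, and
$$
K=\lfloor W/(2d)\rfloor,\qquad \theta=2^{d-1}M/K^d .
$$
Let $r_*>0$ be the excess risk of the best constant pair when $T(X)$ is uniform on $[1,2]$. This number and the constants $C$ depend only on $\alpha$.

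**Theorem 4.1 (Collapse at every depth).** *Let $D\ge1$ and $0<\eta\le1/2$. There is a distribution satisfying (C1) and (C2) such that:*

*(a) $A_0(D,W)\le z\eta/2$ and $A_\infty(D+1,W)=0$;*

*(b) some constant non-crossing pair has excess risk at most $r_*+C\eta$;*

*(c) for every $\lambda\in[1/\eta,\infty]$ and every $M$ with $\theta<1$,*
$$
A_\lambda(D,M)\ge(1-\theta)^D(r_*-C\eta).
$$

For $W=8d$ we have $\theta=M/2^{d+1}$, which gives the statement in the abstract. The accurate network of depth $D$ crosses with probability only $\eta^2/2$. Removing these crossings at the same depth costs essentially all of its advantage over a constant band.

**Theorem 4.2 (The penalty factor is optimal).** *Fix $\lambda<\infty$. For the distributions of Theorem 4.1 and every $M$ with $\theta<1$, as $\eta\to0$,*
$$
A_\lambda(D,M)\ge\{1-o(1)\}(1-\theta)^D\Big(1+\frac\lambda{1-\alpha}\Big)A_0(D,W).
$$

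Thus the factor in (1) cannot be reduced at any depth, even if the penalized network is given any width $o(W^d)$.

**Remark 4.1.** The approximation term in the risk bound of Tang et al. (2022) does not involve $\lambda$. Its proof replaces the penalized approximation error by the sum of two unconstrained $L^1$ errors. In Theorem 4.1 that sum is at most $z\eta$, so the step fails for general targets. This does not affect their worst-case approximation rate over a Hölder ball. The approximations used there are uniform outside a set of arbitrarily small measure, and can be moved apart by their error.

We next ask how much width is enough. Define the *price of non-crossing* $M^*(D,W)$ as the least $M$ for which there is a constant $\kappa<\infty$ with
$$
A_\infty(D,M)\le\kappa\,A_0(D,W)\quad\text{for all distributions satisfying (C1).}
$$

**Theorem 4.3 (The price of non-crossing).** *We have $M^*(1,W)=\infty$. For $D\ge2$, let $s=1+d+\dots+d^{D-2}$. Then*
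$$
\max\Big\{2\Big(\frac K2\Big)^d,\ \frac12\Big(\frac K2\Big)^{d+1/s}\Big\}\le M^*(D,W)\le4W\Big(\frac{3W}d\Big)^d .
$$
*The upper bound holds with $\kappa=1$ and networks that cross nowhere in $\mathbb R^d$. In particular, $M^*(2,W)\asymp W^{d+1}$ for fixed $d$.*

The designs behind Theorem 4.1 live on very small cubes, and $T$ has a very large Lipschitz constant. With one hidden layer, this can be avoided, and the activation function is immaterial.

**Theorem 4.4 (A quadratic scale function).** *Let $d\ge11$ be odd, $0<\eta\le1/2$ and $W\ge d^8\eta^{-10}$. Let $T(x)=W(2\|2x-\mathbf 1\|^2-1)$. There is a spherically symmetric design satisfying (C1) such that, under (C2),*
$$
A_0(1,W)\le C\eta,\qquad\text{while}\qquad\mathcal E_\lambda(f)\ge r_*-C\eta
$$
*for every $\lambda\ge1/\eta$ and every network $f$ with one hidden layer of width $M\le W^{(d-1)/16}$, arbitrary continuous activations and arbitrary weights.*

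For fixed $\eta$, this separates width $O(d^8)$ from width $d^{(d-1)/2}$. Finally, we return to prediction intervals.

**Corollary 4.1.** *In Theorem 4.1, let $\lambda\ge\eta^{-2}$ and $D\theta\le\eta$. Every $f\in\mathcal F_{D,M}$ and every $Q\in\mathbb R$ satisfy*
$$
\mathcal E_0(f)\ge r_*-C\eta\{1+\mathcal E_\lambda(f)\},\qquad\Delta(f,Q)\ge z/2-C\eta\{1+\mathcal E_\lambda(f)\}.
$$

An interval of constant length $3z$ has $\Delta\le z/2+C\eta$, whereas the crossing pair $(-zT,zT)$ with $Q=0$ has $\Delta=z\eta/2$. So if training keeps the penalized risk bounded, the NC-CQR length is essentially no closer to the oracle than a constant is.

## 5 Numerical illustration

Tang et al. (2022) use three hidden layers of width 256 in dimensions 5 to 25. The table evaluates the bound $M^*(3,256)\ge2(K/2)^d$. These are worst-case values, and say nothing about the particular data sets in that paper.

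| $d$ | 5 | 10 | 15 | 20 | 25 |
|---|---|---|---|---|---|
| $K$ | 25 | 12 | 8 | 6 | 5 |
| $M^*(3,256)$ exceeds | $6.1\times10^5$ | $1.2\times10^8$ | $2.1\times10^9$ | $6.9\times10^9$ | $1.7\times10^{10}$ |

By (1), a fourth hidden layer with four units suffices in every case.

## 6 Concluding remarks

A constraint that the truth satisfies can still make an easy approximation problem exponentially hard. For non-crossing this happens at every depth, and one sorting layer prevents it. In terms of worst-case approximation error, the results favour sorting, or a positive activation on the gap, over a penalty.

Two limitations remain. We do not determine the exact exponent in Theorem 4.3 for $D\ge3$. We also do not know whether the exponential separation holds for $D\ge2$ with polynomial Lipschitz constants and regular designs. For ordinary depth separation with three or more hidden layers, the analogous question meets the circuit complexity barrier of Vardi and Shamir (2020).

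## Appendix: Proofs

**Proof of Lemma 2.1.** Since $u_+-(-u)_+=u$,
$$
\ell(a,b,y)-\ell(b,a,y)=\alpha(b-a)+(a-y)+(y-b)=(1-\alpha)(a-b).
$$
Apply this where $f_1>f_2$ and take expectations. The inequalities follow because both terms of the identity are non-negative. ∎

### A.1 Straight lines

Let $\varphi$ be the standard normal density and $g_-=(-g)_+$. For finite $\lambda$, the conditional penalized excess risk of $(-g,g)$ given $T=t$ is
$$
r_\lambda(g,t)=\alpha g+2\,\mathbb E(t\varepsilon-g)_+-2|t|\varphi(z)+2\lambda g_- .
$$
As a function of $g$, it is convex, non-negative and $(2+2\lambda)$-Lipschitz, and it vanishes only at $z|t|$. Moreover,
$$
r_0(g,t)\ge\alpha|g|-|t|,\qquad r_\lambda(zt,t)=2(1-\alpha+\lambda)z\,t_- .\tag{2}
$$
The first relation uses $\mathbb E(t\varepsilon-g)_+\ge g_-$ and $2\varphi\le1$. The second follows from Lemma 2.1.

The loss is convex in $(a,b)$, it satisfies $\ell(a,b,y)=\ell(-b,-a,-y)$, and $\varepsilon$ is symmetric. Hence, under (C2), the conditional penalized excess risk of any pair $f$ at $x$ is at least
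$$
r_\lambda(g(x),T(x)),\qquad g=(f_2-f_1)/2,\tag{3}
$$
with equality if $f=(-g,g)$. We call $g$ the half-gap of $f$. In particular, $r_*=\min_a\int_1^2r_0(a,t)\,dt$, and the minimum is attained at some $a_*\in[z,2z]$.

Define
$$
\pi_\eta=(1-\eta^2)\,\mathrm U[1,2]+\eta^2\,\mathrm U[-1/\eta,1/\eta],\qquad J_\lambda(a,b)=\int r_\lambda(a+bt,t)\,\pi_\eta(dt).
$$
The following lemma expresses the familiar fact that lines which do not cross over a long range are nearly parallel.

**Lemma A.1.** *Let $0<\eta\le1/2$ and $\lambda<\infty$.*

*(i) $J_\lambda(0,z)=(1-\alpha+\lambda)z\eta/2$ and $J_0(a_*,0)\le r_*+C\eta$.*

*(ii) $J_0(a,b)\ge(1-\eta^2)r_*-|b|/2$.*

*(iii) If $\lambda\ge1/\eta$, then $\inf J_\lambda\ge r_*-C\eta$.*

*(iv) If $\lambda\ge\eta^{-2}$, then $|b|\le C\eta\{1+J_\lambda(a,b)\}$.*

*(v) For fixed $\lambda$, $\inf J_\lambda=\{1-o(1)\}J_\lambda(0,z)$ as $\eta\to0$.*

**Proof.** Part (i) follows from (2), $\int t_-\,d\pi_\eta=\eta/4$ and $r_0(a_*,t)\le2\big|a_*-z|t|\big|$. For (ii), compare $a+bt$ on $[1,2]$ with its value at $3/2$.

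The first inequality in (2), integrated over $[1,2]$, gives $|a|+|b|\le C\{1+J_0(a,b)\}$. The second component of $\pi_\eta$ gives
$$
2\int(a+bt)_-\,d\pi_\eta\ge\frac\eta2(|b|-4\eta|a|).\tag{4}
$$
By (ii) and (4), $J_{1/\eta}(a,b)\ge(1-\eta^2)r_*-2\eta|a|$. Either $J_0(a,b)\ge r_*$ or $|a|\le C$, which proves (iii). If $\lambda\ge\eta^{-2}$, then (4) gives $|b|\le2\eta J_\lambda(a,b)+4\eta|a|$, which proves (iv).

For (v), suppose that $J_\lambda(a,b)\le J_\lambda(0,z)=O(\eta)$. The function $(a,b)\mapsto\int_1^2r_0(a+bt,t)\,dt$ is continuous and coercive, and it vanishes only at $(0,z)$. Thus $|a|+|b-z|=o(1)$, uniformly over such $(a,b)$. All of $J_\lambda(0,z)$ comes from the second component of $\pi_\eta$. Keeping only that component,
$$
J_\lambda(a,b)\ge J_\lambda(0,z)-(2+2\lambda)\eta^2\big(|a|+|b-z|/\eta\big)=J_\lambda(0,z)-o(\eta).\qquad∎
$$

### A.2 From networks to straight lines

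We remove one layer at a time by passing to a small cube on which that layer is affine. Restriction arguments of this kind are standard in circuit complexity, and exponential lower bounds separating all adjacent ReLU depths are due to Safran (2026). We need a version that keeps almost all of the probability mass.

**Lemma A.2.** *There are $K^d$ disjoint cubes $B_j=\psi_j([0,1]^d)\subset[0,1]^d$, where $\psi_j(u)=c_j+\delta u$, such that:*

*(i) every hyperplane meets at most $2^{d-1}$ of them;*

*(ii) some ReLU network $S:\mathbb R^d\to\mathbb R^d$ with one hidden layer of at most $2dK$ units satisfies $S(\psi_j(u))=u$ for all $j$ and all $u\in[0,1]^d$.*

**Proof.** For $i\le d$ and $k\le K$, choose $\gamma_{ik}\in\mathbb R^d$ within sup-distance $1/(8dK)$ of $(k-\frac12)e_i/K$, with all coordinates algebraically independent over $\mathbb Q$. For $j\in\{1,\dots,K\}^d$, let $c_j=\sum_i\gamma_{i,j_i}$. Then $c_j=\Gamma v_j$, where $\Gamma$ has columns $\gamma_{ik}$ and the vectors $v_j\in\{0,1\}^{dK}$ are distinct.

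Suppose that $d+1$ of the $v_j$ are affinely independent, and let $V$ be the matrix of their differences from the first. Then $\det(\Gamma V)$ is an integer polynomial in the entries of $\Gamma$. It is not the zero polynomial, as the choice $\Gamma=V^\top$ shows, so it does not vanish. Hence the corresponding $c_j$ are affinely independent.

There are finitely many such tuples. We can therefore choose $\delta\le1/(8K)$ so small that no hyperplane meets all $d+1$ cubes of any of them. The vectors $v_j$ of the cubes that meet a given hyperplane then lie in an affine space of dimension at most $d-1$. Some projection onto $d-1$ coordinates is injective on this space, so it contains at most $2^{d-1}$ binary vectors. This proves (i).

If $x\in B_j$, then $x_i\in I_{j_i}$, where $I_k=[(k-\frac34)/K,(k-\frac14)/K]$. So the cubes are disjoint and lie in $[0,1]^d$. Let $\gamma_i:\mathbb R\to\mathbb R^d$ equal $\gamma_{ik}$ on $I_k$ and be linear between these intervals. This takes $2(K-1)$ units. Then $S(x)=\{\sigma(x)-\sum_i\gamma_i(x_i)\}/\delta$ satisfies (ii). ∎

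**Proof of Theorems 4.1 and 4.2.** Let $U\in[0,1]^d$ have independent coordinates, with $(2U_1-1)/\eta\sim\pi_\eta$ and the others uniform. Independently, draw a uniform word $\mathbf j=(j_1,\dots,j_D)$ of cube indices. Set
$$
X=\psi_{\mathbf j}(U):=\psi_{j_1}\circ\dots\circ\psi_{j_D}(U),\qquad T(x)=\{2[S^{\circ D}(x)]_1-1\}/\eta .
$$
Then $X$ has a density, $T(X)=(2U_1-1)/\eta$, and $(-zT,zT)\in\mathcal F_{D,W}$. Hence
$$
A_0(D,W)\le J_0(0,z)=(1-\alpha)z\eta/2 .\tag{5}
$$
Sorting this pair gives the true quantiles. This proves (a), and Lemma A.1(i) gives (b).

Now let $f\in\mathcal F_{D,M}$. The hyperplanes of its first layer meet at most a fraction $\theta$ of the cubes. On any other cube $B_j$ the first layer is affine, so $f\circ\psi_j$ agrees on $[0,1]^d$ with a member of $\mathcal F_{D-1,M}$. By induction, $f\circ\psi_{\mathbf j}$ is affine on $[0,1]^d$ with probability at least $(1-\theta)^D$. Call such words good.

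For a good word, averaging the half-gap over $U_2,\dots,U_d$ gives a line $a_{\mathbf j}+b_{\mathbf j}T$. By (3) and Jensen's inequality, the conditional penalized excess risk given $\mathbf j$ is at least $J_\lambda(a_{\mathbf j},b_{\mathbf j})$. For the other words it is non-negative. Therefore
$$
\mathcal E_\lambda(f)\ge\mathbb E\big[J_\lambda(a_{\mathbf j},b_{\mathbf j})\,\mathbb 1\{\mathbf j\text{ good}\}\big]\ge(1-\theta)^D\inf J_\lambda .\tag{6}
$$
Lemma A.1(iii) and monotonicity in $\lambda$ give (c). Theorem 4.2 follows from (5), (6) and Lemma A.1(i) and (v). ∎

**Proof of Corollary 4.1.** By monotonicity we may take $\lambda=\eta^{-2}$. Good words have probability at least $1-\eta$. By (6) and Lemma A.1(iv),
$$
\mathbb E\big[|b_{\mathbf j}|\,\mathbb 1\{\mathbf j\text{ good}\}\big]\le C\eta\{1+\mathcal E_\lambda(f)\}.
$$
The first claim now follows from Lemma A.1(ii) and (6) with penalty zero.

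Given a good word and $U_2,\dots,U_d$, the interval has length $(c+2b_{\mathbf j}T)_+$ for some $c$. Comparing this with its value at $T=3/2$ gives
$$
\int_1^2\big|(c+2b_{\mathbf j}t)_+-2zt\big|\,dt\ge\min_{c'}\int_1^2|c'-2zt|\,dt-\frac{|b_{\mathbf j}|}2=\frac z2-\frac{|b_{\mathbf j}|}2 .
$$
Multiply by $1-\eta^2$ and average over the good words. ∎

### A.3 The price of non-crossing

The next lemma uses the local symmetry that prevents one hidden layer from representing $\max\{0,x_1,x_2\}$ (see Mukherjee and Basu, 2017). We need it for limits, and with only one-sided information on part of the domain.

**Lemma A.3.** *Let $h(v)=|v_1|+v_2$ and let $N$ be a neighbourhood of $0\in\mathbb R^d$. No sequence $h_n$ of ReLU networks with one hidden layer of at most $M$ units is non-negative on $N$ and converges to $h$ almost everywhere on $N\cap\{h>0\}$.*

**Proof.** Write the units as $\sigma(w_{ni}^\top v+b_{ni})$, rescaled so that $\|(w_{ni},b_{ni})\|=1$. Along a subsequence, $(w_{ni},b_{ni})\to(w_i,b_i)$. Shrink $N$ to a ball about $0$ on which $w_i^\top v+b_i$ has no zero whenever $b_i\ne0$.

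Choose $x,y\in N$ with $x_2<-|x_1|<0$ and $|y_2|<|y_1|$, and with $w_i^\top x\neq0$ and $w_i^\top y\ne0$ whenever $b_i=0$. Then $h(x)<0$, while $h$ is positive at $-x$, $y$ and $-y$.

For large $n$, $h_n$ equals an affine function $L_n^p$ on a fixed small ball about each $p\in\{\pm x,\pm y\}$. A unit with $b_i=0$ is active at exactly one of $\pm x$ and at exactly one of $\pm y$. Any other unit is active at all four points or at none. Hence
$$
L_n^x+L_n^{-x}=L_n^y+L_n^{-y}.
$$
The affine pieces of $h$ satisfy the same identity. The pieces $L_n^{-x}$, $L_n^y$ and $L_n^{-y}$ converge to those of $h$, and therefore so does $L_n^x$. Thus $h_n(x)\to h(x)<0$, a contradiction. ∎

**Proof of Theorem 4.3.** *Lower bounds.* If $\theta<1$, letting $\eta\to0$ in Theorem 4.1 rules out every $\kappa$. Hence $M^*(D,W)\ge2(K/2)^d$.

We next rule out every $\kappa$ under the assumption
$$
D=1,\qquad\text{or}\qquad D\ge2\ \text{ and }\ (1+2\theta)^s\le K/2 .\tag{7}
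$$
This gives $M^*(1,W)=\infty$, and $M^*(D,W)\ge(K/2)^d\{(K/2)^{1/s}-1\}$ for $D\ge2$. The last quantity is at least $\frac12(K/2)^{d+1/s}$ when $(K/2)^{1/s}\ge2$. Otherwise the bound $2(K/2)^d$ suffices.

Let $t_k=k/(K+1)$, and let $\phi$ interpolate $t^2$ linearly at $t_0,\dots,t_{K+1}$. On $[0,1]^d$, the function $H(u)=\phi(u_1)-u_2$ is a network with one hidden layer of $K+2\le W$ units. Its zero set bends along
$$
E_k=\{u\in(0,1)^d:u_1=t_k,\ u_2=t_k^2\},\qquad k=1,\dots,K .
$$
Near any point of $E_k$, an affine change of variables turns $zH$ into $|v_1|+v_2$. A hyperplane contains at most two of the $E_k$, because a line meets a parabola at most twice.

Let $T=H\circ S^{\circ(D-1)}$. Let $\Omega$ be the union of the cubes $\psi_{\mathbf j}([0,1]^d)$ over words of length $D-1$, so that $\Omega=[0,1]^d$ if $D=1$. Let $\mu$ and $\mu_+$ be the uniform laws on $\Omega$ and $\Omega\cap\{T>0\}$.

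*Claim.* For each $f\in\mathcal F_{D,M}$ there are a cube of $\Omega$ and fewer than $K/2$ hyperplanes such that the first $D-1$ layers are affine on every region into which these hyperplanes cut the cube.

To see this, suppose that $m_l$ hyperplanes suffice for the first $l$ layers on some cube with a word of length $l$. We start from $m_0=0$. There are at most $(1+m_l)^d$ regions, and on each of them layer $l+1$ contributes at most $M$ hyperplanes. The total is at most $2M(1+m_l)^d$. By Lemma A.2(i), one of the $K^d$ subcubes meets at most $2\theta(1+m_l)^d$ of them. Hence
$$
1+m_{l+1}\le(1+2\theta)(1+m_l)^d .
$$
For $D\ge2$ this gives $1+m_{D-1}\le(1+2\theta)^s$, and the claim follows from (7).

Let $c$ be the infimum of $\int r_0(g,T)\,d\mu_+$ over the half-gaps $g$ of members of $\mathcal F_{D,M}$ with $g\ge0$ on $\Omega$. We show that $c>0$. Otherwise there are such $g_n$ with $g_n\to zT$ almost everywhere on $\Omega\cap\{T>0\}$. Along a subsequence, the cube in the claim is fixed and the normalized equations of its hyperplanes converge.

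There are fewer than $K/2$ limit hyperplanes. So the image of some $E_k$ in this cube is contained in none of them, and it has a point outside all of them. On a neighbourhood of this point, for large $n$, $g_n$ is a network with one hidden layer of at most $M$ units. This contradicts Lemma A.3.

Finally, take the design $(1-p)\mu_++p\mu$ and $Y=T(X)\varepsilon$. By continuity, a pair that is ordered almost surely is ordered on all of $\Omega$. Hence $A_\infty(D,M)\ge(1-p)c$. On the other hand, (2) gives $A_0(D,W)\le2zp$. Let $p\to0$.

*Upper bound.* Let $f\in\mathcal F_{D,W}$ with $D\ge2$. The non-constant affine functions $L_i$ entering its first layer cut $\mathbb R^d$ into $N\le\sum_{i\le d}\binom Wi\le(3W/d)^d$ open regions. On a region $R$, $f$ agrees with some $f^R\in\mathcal F_{D-1,W}$. Let $s_{Ri}$ be the sign of $L_i$ on $R$, and put $p_R=\sum_i\sigma(-s_{Ri}L_i)$. This function vanishes on $R$ and is positive on every other region. Define
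$$
F^{(n)}=\sum_R\{\sigma(f_1^R-np_R)-\sigma(-f_1^R-np_R)\},
$$
$$
f_1^{(n)}=F^{(n)}-\sum_R\sigma(f_1^R-f_2^R-np_R),\qquad f_2^{(n)}=F^{(n)}+\sum_R\sigma(f_2^R-f_1^R-np_R).
$$
These pairs cross nowhere.

To count units, compute the $f^R$ in parallel in the first $D-1$ layers. The $p_R$ need $2W$ further units in the first layer and $N$ in each intermediate layer, and the last layer has $4N$ units. So $f^{(n)}\in\mathcal F_{D,4NW}$. On $[0,1]^d$ the $f^{(n)}$ are uniformly bounded and converge almost everywhere to $f^\uparrow$. By (C1) and Lemma 2.1, $\mathcal E_\infty(f^{(n)})\to\mathcal E_0(f^\uparrow)\le\mathcal E_0(f)$. ∎

### A.4 A quadratic scale function

Oskolkov (1997) and Konovalov et al. (2008) showed that, in $L^2$ and fixed dimension, ridge functions approximate radial functions no better in order than polynomials do. The next lemma is in that spirit, but it uses only an $L^1$ norm and is explicit in $d$.

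**Lemma A.4.** *Let $d=2\nu+1\ge11$ and $h(\xi)=\sum_{j=1}^Mh_j(w_j^\top\xi)$, with unit vectors $w_j$ and continuous $h_j$. Let $\bar h(u)$ be the mean of $h$ over the sphere $\|\xi\|^2=u$, and let $\|h\|_*=\int_0^1\overline{|h|}(u)\,du$. If $0<\omega\le1/(2\sqrt d)$, then on $|u-\frac12|\le\omega$ the function $\bar h$ differs from an affine function by at most*
$$
Cd^4M^{8/(d-1)}\omega^2\|h\|_* .
$$

**Proof.** We take the affine function that interpolates $\bar h$ at $\frac12\pm\omega$. By uniform approximation we may assume that the $h_j$ are polynomials. Then $\bar h$ is a polynomial, and it suffices to bound $\bar h''$. We use two sets of classical facts (Petrushev, 1998; Dunkl and Xu, 2014).

(F1) Let $G_n$ be the Gegenbauer polynomial of index $d/2$, and let $N_n=G_n(1)=\binom{n+d-1}{d-1}$. If $Z$ is uniform on the unit ball and $w,w'$ are unit vectors, then
$$
\mathbb E\{G_n(w'^\top Z)\mid w^\top Z\}=G_n(w^\top w')\,G_n(w^\top Z)/N_n .
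$$
Let $\Pi_n$ be the space of restrictions to the unit sphere of homogeneous polynomials of degree $n$. Under the uniform probability measure $dw$, its reproducing kernel is $G_n(w^\top w')$.

(F2) Let $P_n$ be the Legendre polynomial shifted to $[0,1]$, and let $\Lambda_{n,l}=(n+l)!/(n-l)!$. The derivatives $P_n^{(l)}$, $n\ge l$, are orthogonal for the weight $(u-u^2)^l$, with squared norms $\Lambda_{n,l}/(2n+1)$. With $I^l$ denoting $l$-fold integration from $0$,
$$
(u-u^2)^{l/2}|P_n^{(l)}(u)|\le\Lambda_{n,l}^{1/2},\qquad I^lP_n=\Lambda_{n,l}^{-1}(u^2-u)^lP_n^{(l)} .
$$

*Step 1: a polynomial concentrated on the $M$ directions.* Fix $i\ge1$. Let $(p_l)$ be an orthonormal basis for the span in $\Pi_i$ of the functions $G_i(w_j^\top\cdot)$, $j\le M$. Put $q=\sum_lp_l^2/N_i$. By the reproducing property,
$$
q\in\Pi_{2i},\qquad q\ge0,\qquad q(w_j)=1,\qquad\int q\,dw\le M/N_i .
$$
Let $\chi$ be even, with $|\chi|\le1$ on $[-1,1]$, and suppose that $\chi(Z_1)$ is orthogonal to all polynomials in $Z_1$ of degree less than $2i$. Put $F(w)=\mathbb E\{h(Z)\chi(w^\top Z)\}$. We claim that $\int F\,dw=\int Fq\,dw$.

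By linearity it suffices to check this for $h(\xi)=G_n(w_j^\top\xi)$. By (F1), $F(w)$ is then a multiple of $G_n(w_j^\top w)$. The multiple is zero unless $n$ is even and $n\ge2i$. In that case $1-q\in\Pi_n$, so $\int F(1-q)\,dw$ is a multiple of $1-q(w_j)=0$. This proves the claim, and therefore
$$
\Big|\int F\,dw\Big|\le\frac M{N_i}\,\mathbb E|h(Z)| .\tag{8}
$$

*Step 2: the choice of $\chi$.* Let $n=i+\nu$ and $\chi(t)=|t|P_n(t^2)$. The density of $Z_1$ is proportional to $(1-t^2)^\nu$, and $\int_0^1P_n(u)u^l(1-u)^\nu du=0$ for $l<i$. So $\chi$ is admissible.

Put $c=\Gamma(d/2)/\sqrt\pi=(2\nu)!/(4^\nu\nu!)$. A coordinate of $w$ has density $c(1-t^2)^{\nu-1}/(\nu-1)!$. For $\|\xi\|^2=u$, the substitution $y=ut^2$ gives
$$
\int\chi(w^\top\xi)\,dw=c\,u^{1/2-\nu}I^\nu P_n(u).
$$
The density of $\|Z\|^2$ is $\frac d2u^{\nu-1/2}\le\frac d2$, and $N_i=\Lambda_{n,\nu}/(2\nu)!$. Thus (8) yields
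$$
\Big|\int_0^1\bar h\,I^\nu P_n\,du\Big|\le4^\nu\nu!\,M\Lambda_{n,\nu}^{-1}\|h\|_* .\tag{9}
$$

*Step 3: summation.* By (F2),
$$
\bar h=\sum_{n\ge\nu}(2n+1)b_n\Lambda_{n,\nu}^{-1/2}P_n^{(\nu)},\qquad b_n=\Lambda_{n,\nu}^{-1/2}\int_0^1\bar h\,(u-u^2)^\nu P_n^{(\nu)}du,
$$
and $2^\nu|b_n|\le\|h\|_*$ for all $n$. Let $k=\lceil8dM^{1/\nu}\rceil$. For $n>k$ we have $\Lambda_{n,\nu}\ge(n/2)^{2\nu}$, so (9) gives
$$
2^\nu|b_n|\le M(16\nu/n)^\nu\|h\|_*\le(k/n)^\nu\|h\|_*\le(k/n)^5\|h\|_* .
$$
For $n\ge\nu+2$ and $(2u-1)^2\le1/d$, (F2) also gives
$$
\Lambda_{n,\nu}^{-1/2}|P_n^{(\nu+2)}(u)|\le(n+1)^2(u-u^2)^{-\nu/2-1}\le C2^\nu n^2 .
$$
Hence
$$
|\bar h''(u)|\le C\|h\|_*\Big\{\sum_{n\le k}n^3+k^5\sum_{n>k}n^{-2}\Big\}\le Ck^4\|h\|_* ,
$$
and $k^4\le Cd^4M^{8/(d-1)}$. ∎

**Proof of Theorem 4.4.** Let $\xi=2X-\mathbf 1$ be spherically symmetric in the unit ball, with
$$
T=W(2\|\xi\|^2-1)\sim(1-\eta/W)\,\pi_\eta+(\eta/W)\,\mathrm U[-W,W].
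$$
Then $\mathbb ET_-\le\eta/2$ and $\mathbb E|T|\le3$. The function $T$ is a sum of univariate quadratics. Interpolating each with $\lfloor W/d\rfloor$ linear pieces gives a network of width at most $W$ with uniform error at most $8d^3/W\le\eta$. By (2), $A_0(1,W)\le C\eta$.

For the lower bound, we may assume that $\lambda=1/\eta$ and $\mathcal E_\lambda(f)\le r_*$. The half-gap $g$ is a sum of $M$ ridge functions of $\xi$. By (2) and (3), $\mathbb E|g|\le C$. Under the last mixture component $\|\xi\|^2$ is uniform, so $\|g\|_*\le CW/\eta$.

Apply Lemma A.4 with $\omega=1/(2W\eta)$. For $|t|\le1/\eta$, the spherical mean of $g$ on $\{T=t\}$ differs from a line $a+bt$ by at most
$$
Cd^4W^{1/2}(W\eta)^{-2}\,W/\eta=Cd^4W^{-1/2}\eta^{-3}\le C\eta^2 .
$$
Jensen's inequality on each sphere, the Lipschitz property of $r_\lambda$, and Lemma A.1(iii) now give
$$
\mathcal E_\lambda(f)\ge(1-\eta/W)\big\{J_\lambda(a,b)-C(2+2\lambda)\eta^2\big\}\ge r_*-C\eta .\qquad∎
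$$
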